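# A Short Proof of the Non-Gaussian Master Theorem for Tensor Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Master Theorem of Tensor Programs gives the infinite-width limit of a computation built from Gaussian random matrices and coordinatewise nonlinearities. Golikov and Yang showed that the limit is unchanged for non-Gaussian matrices with the same mean and variance. We give a short, elementary proof of their theorem. An induction on the moment exponent controls the vectors of a program, a transposition controls its scalars, and one telescoping sum exchanges the weights. No enumeration of paths, graphs or index patterns is needed, and no operator norm bound is used. We obtain convergence almost surely and in every $L^p$, with the optimal $O(n^{-1/2})$ bound on the distance between the Gaussian and non-Gaussian programs.

## 1 Introduction

Forward passes, backward passes and training steps of wide neural networks can be written as Tensor Programs. For Gaussian weights, Yang's Master Theorem [14] computes their limits. The non-Gaussian Master Theorem extends this to other initializations, such as uniform ones. The preliminary version [1] of that result gives convergence in probability and, under growth conditions, convergence of expectations. The published version [9] gives convergence almost surely and in $L^p$.

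The difficulty is that a matrix or its transpose may act on a vector that already depends on that matrix. The existing proofs move all weights simultaneously towards Gaussian ones. They then control the derivative along this interpolation through high-order expansions.

We prove the theorem in its stronger form by three short steps.

1. Coordinates of program vectors, and their derivatives in the weights, have bounded moments. A first-order integration by parts takes this bound from $L^p$ to $L^{p+1/2}$.
2. Derivatives of a coordinate average in the weights are therefore $O(n^{-1})$.
3. Exchanging the weights one at a time produces $O(n^2)$ martingale increments of size $n^{-3/2}$ and $O(n^2)$ errors of size $n^{-5/2}$. Both contributions total $O(n^{-1/2})$.

Estimates of the kind in steps 1 and 2 appear in earlier work, credited in Section 5. Our contribution is the shorter route to them and from them to the theorem, and we prove them in full. As in [1], the Gaussian theorem is an input. It defines the limit and plays no part in the comparison.

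## 2 Setup

A Tensor Program starts from matrices $A^1,\dots,A^L\in\mathbb R^{n\times n}$, vectors $g^1,\dots,g^{M_0}\in\mathbb R^n$ and scalars $c^1,\dots,c^{M_0}$. For $m=M_0+1,\dots,M$ it computes

$$
x^m_\alpha=\phi^m(g^1_\alpha,\dots,g^{m-1}_\alpha,c^1,\dots,c^{m-1}),\qquad g^m=W^mx^m,\qquad c^m=\frac1n\sum_{\alpha=1}^n x^m_\alpha. \tag{1}
$$

Each $W^m$ is some $A^\ell$ or its transpose, and repetitions are allowed. These choices and the functions $\phi^m$ do not depend on $n$. For a test function $\psi$, put

$$
\Psi=\frac1n\sum_{\alpha=1}^n\psi(g^1_\alpha,\dots,g^M_\alpha,c^1,\dots,c^M).
$$

We write $z$ for the collection of initial vectors and scalars, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for $1\le p<\infty$.

**Gaussian Tensor Programs.** A function $f$ is *pseudo-Lipschitz* if $|f(x)-f(y)|\le C|x-y|(1+|x|^d+|y|^d)$ for some $C,d>0$.

**Setup 1.** *Assume that:*

1. *the tuples $(g^1_\alpha,\dots,g^{M_0}_\alpha)$, $\alpha\in[n]$, are iid with a fixed Gaussian law;*
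2. *the initial scalars converge almost surely to constants;*
3. *the entries of $A^1,\dots,A^L$ are iid $\mathcal N(0,1/n)$ and independent of $z$;*
4. *every $\phi^m$ is pseudo-Lipschitz.*

**Theorem 1** (Yang [14], as quoted in [1, Theorem 1]). *Under Setup 1, for every pseudo-Lipschitz $\psi$ there is a constant $\mathring\Psi$ such that $\Psi\to\mathring\Psi$ almost surely.*

**Non-Gaussian Tensor Programs.** Here the nonlinearities are required to be more regular.

**Definition 1.** A function is *polynomially smooth* if it is $C^\infty$ and each of its partial derivatives, including that of order zero, is bounded in absolute value by a polynomial.

Such a function is pseudo-Lipschitz by the mean value theorem.

**Setup 2.** *Keep conditions 1 and 2 of Setup 1. Assume that every $\phi^m$ is polynomially smooth and that each moment of the initial scalars is bounded in $n$. Assume that the matrix entries are independent of each other and of $z$, have mean zero and variance $1/n$, and satisfy*

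$$
\|A^\ell_{\alpha\beta}\|_p\le K_p\,n^{-1/2}\qquad\text{for all }p\ge1, \tag{2}
$$

*with constants $K_p$ independent of $n$.*

**Theorem 2** (Golikov and Yang [1, 9]). *Under Setup 2, for every polynomially smooth $\psi$,*

$$
\Psi\longrightarrow\mathring\Psi\qquad\text{almost surely and in }L^p\text{ for every }1\le p<\infty,
$$

*where $\mathring\Psi$ is the constant from Theorem 1. In particular, $\Psi\to\mathring\Psi$ in probability and $\mathbb E\Psi\to\mathring\Psi$.*

This contains both assertions of [1, Theorem 2]. The entries need not be identically distributed, and convergence of expectations needs no additional growth condition.

**On the hypotheses.** Condition (2) is the form of "all moments exist" that is used in [1, Lemmas 3 and 9]. It holds whenever the entries of each $\sqrt nA^\ell$ have a fixed law with all moments finite.

Some uniformity in $n$ is necessary. Suppose the entries of $A$ take each of the values $\pm1$ with probability $1/(2n)$ and vanish otherwise, and let $\mathbf 1$ be the all-ones vector. Then the average of $\cos(2\pi(A\mathbf 1)_\alpha)$ equals $1$, whereas its Gaussian limit is $\exp(-2\pi^2)$.

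Independence of $z$ from the matrices is implicit in [1]. Appendix A shows that it can be dropped for the initial scalars.

## 3 Applications

The consequences drawn in [1] include the Gaussian process and neural tangent kernel limits, the dynamical dichotomy, and the semicircle and Marchenko–Pastur laws. They use only the statement of Theorem 2, so the present proof serves for all of them.

**Finite-width kernels.** An empirical kernel entry $n^{-1}\langle x^i,x^j\rangle$ is an average $\Psi$ with $\psi=\phi^i\phi^j$. By Proposition 1 below, replacing the matrices by Gaussian ones changes it by $O(n^{-1/2})$ in every $L^p$.

For general averages this rate is optimal. If the entries of $\sqrt nA$ have third moment $\kappa\ne0$, then $n^{-1}\sum_\alpha(A\mathbf 1)_\alpha^3$ has mean $\kappa n^{-1/2}$, while its Gaussian counterpart has mean zero.

## 4 Proof of Theorem 2

List the entries of $A^1,\dots,A^L$ as one array $a=(a_1,\dots,a_N)$, where $N=Ln^2$, and write $\partial_e=\partial/\partial a_e$. Every quantity in the program is a function of $(z,a)$ that is smooth in $a$. We suppress $z$ and $n$ from the notation.

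Constants in $O(\cdot)$ may depend on the moment and derivative orders under discussion. They never depend on $n$ or on which coordinates and weights are involved.

**The comparison.** Let $b$ be an array of iid $\mathcal N(0,1/n)$ variables, independent of $(z,a)$.

**Proposition 1.** *Under Setup 2, for every polynomially smooth $\psi$ and every $p$,*

$$
\|\Psi(a)\|_p=O(1),\qquad \|\Psi(a)-\Psi(b)\|_p=O(n^{-1/2}).
$$

Theorem 2 follows at once. Taking $p=4$ gives $\sum_n\mathbb E|\Psi(a)-\Psi(b)|^4<\infty$, so $\Psi(a)-\Psi(b)\to0$ almost surely. Theorem 1 then gives $\Psi(a)\to\mathring\Psi$ almost surely. Since $\Psi(a)$ is bounded in every $L^p$, it also converges in every $L^p$.

**Two operations.** Let $J=\mathbf 1\mathbf 1^\top/n$. Identify each scalar $c$ with the vector $c\mathbf 1$, so that $c^m$ in (1) becomes $Jx^m$. A *program vector* is a vector obtained from the initial data by a fixed finite sequence of the following operations:

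- **(N)** $v=\phi(v^1,\dots,v^r)$, applied coordinatewise, with $\phi$ polynomially smooth;
- **(M)** $v=Wx$, where $W$ is some $A^\ell$, some $(A^\ell)^\top$, or $J$.

The set of matrices allowed in (M) is closed under transposition.

**Tame families.** Enlarge the constants $K_p$ so that (2) also holds for Gaussian entries. Call a random array *admissible* if its entries are centered, satisfy (2), and are independent of each other and of $z$. Their variances are not prescribed. Thus multiplying an entry by a number $t\in[0,1]$ preserves admissibility.

**Definition 2.** Suppose that for each $n$ we have a family $(f_i)$ of functions of $(z,a)$, smooth in $a$. The family is *tame* if, for every $k\ge0$ and $p\ge1$,

$$
\sup\|(\partial_{e_1}\cdots\partial_{e_k}f_i)(a)\|_p<\infty.
$$

The supremum is over $n$, $i$, all $e_1,\dots,e_k\in[N]$, and all admissible $a$. A vector is tame if the family of its coordinates is tame.

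We use two lemmas, both proved in Section 4.1.

**Lemma 1.** *Operations (N) and (M) take tame vectors to tame vectors. Consequently, every program vector is tame.*

**Lemma 2.** *If $v$ is a program vector and $u$ is any tame vector, then the family $(\langle u,\partial_ev\rangle)_{e\in[N]}$ is tame.*

The inner product $\langle u,v\rangle=\sum_\alpha u_\alpha v_\alpha$ is not normalized. So Lemma 2 gains a factor of $n$ over the triangle inequality.

**Proof of Proposition 1.** We have $\Psi=n^{-1}\langle\mathbf 1,v\rangle$ for a program vector $v$. Lemma 1 gives $\|\Psi(a)\|_p=O(1)$. Lemma 2 with $u=\mathbf 1$ gives, uniformly over admissible arrays,

$$
\|\partial_e^k\Psi\|_p=O(n^{-1})\qquad\text{for all }k\ge1,\ p\ge1. \tag{3}
$$

Let $\mathbb E_b$ denote integration over $b$ alone, which is a contraction on $L^p$. Put $\bar\Psi=\mathbb E_b\Psi(b)$, a function of $z$. It suffices to show, for even $p$, that

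$$
\|\Psi(a)-\bar\Psi\|_p=O(n^{-1/2}). \tag{4}
$$

Indeed, Gaussian weights are a special case of Setup 2, so (4) also bounds $\|\Psi(b)-\bar\Psi\|_p$.

Define $F_e(w)=\Psi(a_1,\dots,a_{e-1},w,b_{e+1},\dots,b_N)$. Telescoping gives

$$
\Psi(a)-\bar\Psi=\sum_{e=1}^N\mathbb E_b\big[F_e(a_e)-F_e(b_e)\big].
$$

For $w\in\{a_e,b_e\}$, Taylor's formula reads

$$
F_e(w)=F_e(0)+wF_e'(0)+\frac{w^2}2F_e''(0)+\frac{w^3}2\int_0^1(1-t)^2F_e'''(tw)\,dt.
$$

Every array appearing here is admissible. By (2), (3) and Hölder's inequality, the last term is $O(n^{-5/2})$ in $L^p$. The coefficients $F_e^{(k)}(0)$ involve neither $a_e$ nor $b_e$. Hence

$$
\Psi(a)-\bar\Psi=\sum_{e=1}^Nd_e+R,\qquad
d_e=a_e\,\mathbb E_bF_e'(0)+\frac12\Big(a_e^2-\frac1n\Big)\mathbb E_bF_e''(0),
$$

where $\|R\|_p=O(Nn^{-5/2})=O(n^{-1/2})$.

The two $\mathbb E_b$ factors in $d_e$ depend only on $z,a_1,\dots,a_{e-1}$. Since $\mathbb Ea_e=0$ and $\mathbb Ea_e^2=1/n$, the $d_e$ are martingale differences. By (2) and (3), $\delta:=\max_e\|d_e\|_p=O(n^{-3/2})$.

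We finish with a standard martingale bound [5], whose proof is brief. Put $T_e=d_1+\dots+d_e$ and $\mu=\max_e\|T_e\|_p$. In the binomial expansion of $\mathbb E(T_{e-1}+d_e)^p$, the term linear in $d_e$ vanishes. If $\mu>\delta$, Hölder's inequality therefore gives

$$
\mathbb ET_e^p-\mathbb ET_{e-1}^p\le2^p\mu^{p-2}\delta^2,
$$

and summing yields $\mu^p\le2^pN\mu^{p-2}\delta^2$. Whether or not $\mu>\delta$, we get $\mu\le2^{p/2}\sqrt N\,\delta=O(n^{-1/2})$. This proves (4). ∎

### 4.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The initial data have bounded moments and zero derivatives in $a$, so they are tame.

For (N), apply the chain rule. A derivative of order $k$ of $\phi(v^1_\alpha,\dots,v^r_\alpha)$ is a sum of boundedly many terms. Each is a polynomially bounded function of the $v^i_\alpha$ times at most $k$ of their derivatives, and Hölder's inequality bounds all its moments. In the same way, sums and products of a fixed number of members of tame families form tame families.

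For (M) with $W=J$, use the triangle inequality in $L^p$.

Now let $v=Wx$, where $x$ is tame and $W$ is some $A^\ell$ or its transpose. We use one identity. Let $a$ be admissible, and let $a^{e,t}$ be $a$ with $a_e$ replaced by $ta_e$. Since $a_e$ is centered and independent of $(z,a^{e,0})$,

$$
\mathbb E[a_ef(a)]=\mathbb E\big[a_e\big(f(a)-f(a^{e,0})\big)\big]=\int_0^1\mathbb E\big[a_e^2\,(\partial_ef)(a^{e,t})\big]\,dt. \tag{5}
$$

In every use below, $f$ is $C^1$ in $a$, and for fixed $n$ both $f$ and $\partial_ef$ have moments bounded uniformly in $t$. This justifies the expectations and the use of Fubini's theorem.

Fix a row $\alpha$ and a derivative $D=\partial_{e_1}\cdots\partial_{e_k}$. Put $w_\beta=W_{\alpha\beta}$ and $y_\beta=Dx_\beta$. The $w_\beta$ are $n$ distinct entries of $a$, and the $y_\beta$ are tame. The product rule gives

$$
Dv_\alpha=S+\rho,\qquad S=\sum_{\beta=1}^nw_\beta y_\beta. \tag{6}
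$$

Here $\rho$ collects the terms in which some $\partial_{e_j}$ falls on a factor $w_\beta$. It is a sum of at most $k$ derivatives of coordinates of $x$, so it is tame.

We prove the following by induction on $p=2,\frac52,3,\dots$

> $H(p)$: for every order $k$, we have $\|Dv_\alpha\|_p=O(1)$, uniformly over $\alpha$, derivatives $D$ of order $k$, and admissible arrays.

By (6), at each stage it suffices to bound $S$.

*Base case.* We have $\mathbb ES^2=\sum_{\beta,\gamma}\mathbb E[w_\beta w_\gamma y_\beta y_\gamma]$. Each of the $n$ diagonal terms is $O(n^{-1})$ by Hölder's inequality. For $\beta\ne\gamma$, apply (5) first to $w_\beta$ and then to $w_\gamma$:

$$
\mathbb E[w_\beta w_\gamma y_\beta y_\gamma]
=\int_0^1\!\!\int_0^1\mathbb E\Big[w_\beta^2w_\gamma^2\,\big(\partial_{w_\beta}\partial_{w_\gamma}(y_\beta y_\gamma)\big)(a')\Big]\,ds\,dt=O(n^{-2}).
$$

Here $a'$ is the admissible array in which these two entries are multiplied by $s$ and $t$. Thus $\mathbb ES^2=O(1)$.

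*Induction step.* Assume $H(p)$. Applied at orders $k$ and $k+1$, together with (6), it shows that $S$ and every $\partial_eS$ are bounded in $L^p$, uniformly over admissible arrays.

Put $q=p+\frac12$ and $f_\beta=y_\beta\,S|S|^{q-2}$, which is $C^1$ because $q>2$. Then

$$
\mathbb E|S|^q=\sum_{\beta=1}^n\mathbb E[w_\beta f_\beta],\qquad
|\partial_ef_\beta|\le q\,\big(|y_\beta|+|\partial_ey_\beta|\big)\big(|S|+|\partial_eS|\big)^{q-1}.
$$

Apply (5) to the $\beta$-th term, with $a_e=w_\beta$. Since $\frac1{4p}+\frac1{4p}+\frac{q-1}p=1$, Hölder's inequality gives

$$
|\mathbb E[w_\beta f_\beta]|
\le q\,\|w_\beta^2\|_{4p}\;\sup\big\||y_\beta|+|\partial_ey_\beta|\big\|_{4p}\;\sup\big\||S|+|\partial_eS|\big\|_p^{\,q-1}=O(n^{-1}),
$$

where the suprema are over admissible arrays. Summing over $\beta$ gives $\mathbb E|S|^q=O(1)$, which proves $H(p+\frac12)$. Hence $v$ is tame. ∎

**Proof of Lemma 2.** We induct on the construction of $v$, proving the claim for all tame $u$ at once. For initial data, $\partial_ev=0$.

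If $v=\phi(v^1,\dots,v^r)$, let $\phi_i$ be the $i$-th partial derivative of $\phi$ and let $\odot$ denote the coordinatewise product. Then

$$
\langle u,\partial_ev\rangle=\sum_{i=1}^r\big\langle u\odot\phi_i(v^1,\dots,v^r),\ \partial_ev^i\big\rangle.
$$

Each vector in the first slot is tame by Lemma 1, so the induction hypothesis applies to every summand.

If $v=Wx$, then

$$
\langle u,\partial_ev\rangle=\langle W^\top u,\partial_ex\rangle+\langle u,(\partial_eW)x\rangle.
$$

The vector $W^\top u$ is tame by Lemma 1, so the induction hypothesis applies to the first term. The matrix $\partial_eW$ is either zero or has a single nonzero entry, equal to $1$. The second term is therefore zero or a single product $u_\alpha x_\beta$, and these products form a tame family. ∎

This completes the proof of Theorem 2.

## 5 Related works

**Earlier proofs.** Chen and Lam [4] proved universality of approximate message passing by Gaussian interpolation. Their proof rests on moment bounds for derivatives of the iterates, uniform over a class of entry laws. Golikov and Yang [1, 9] developed this method for Tensor Programs.

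The published proof uses derivative bounds for both vectors and scalars. We follow the account of it by Yang and Littwin [15, Section 4.9.2], whose extension also uses a backpropagation program. The estimates behind our two lemmas come from this line of work. Lemma 2 is the backpropagation idea expressed as an induction over test vectors, so no second program has to be constructed.

The savings are in the two long parts of the earlier argument.

- **Moment bounds.** In [4] and [1, Appendix H], the $p$-th power of a row sum is expanded over $p$-tuples of indices. Its factors are Taylor-expanded to order $p$, and the products of main terms and remainders are estimated. Lemma 1 replaces this by a second-moment computation and one Hölder step. It treats polynomial growth directly.
- **Comparison.** The interpolation method must bound a sum over all weights whose terms are mutually dependent. In [1, Appendices F and G], this takes a path expansion, two counts of configuration graphs, and Taylor expansions whose order grows with the program. The published proof retains the interpolation. In Proposition 1 the main terms form a martingale, so their cancellation is automatic. The same sum gives both universality and concentration.

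**Borrowed tools.** Exchanging variables one at a time is Lindeberg's method [12]; see also Chatterjee [3]. Identity (5) is a form of the zero-bias identity of Goldstein and Reinert [8]. Bounding a moment by integrating one factor by parts is familiar from Stein's method and from recursive moment estimates for random matrices, as in Lee and Schnelly [11]. The observation used here is that this recursion closes when all derivative orders are included in the induction hypothesis.

**Other universality results.** Han [10] combines Lindeberg's method with recursive leave-$k$-out estimates for first-order methods. Dwivedi and Kim [6] combine it with row and column removal and operator norm estimates, and need only a fourth-moment condition. Both assume Lipschitz nonlinearities. Giovagnini, Kotitsas and Romito [7] apply it to feedforward networks with independent layers. Moment-method proofs cover message passing with polynomial nonlinearities [2] and, by approximation, Lipschitz ones [13]. As stated, these results do not cover the programs of Setup 2.

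## 6 Limitations of our results

We simplify the passage from Gaussian to non-Gaussian weights and do not reprove Theorem 1. The rate in Proposition 1 compares two programs of the same width. It is not a rate of convergence to $\mathring\Psi$, since the initial scalars may converge arbitrarily slowly.

Each step of the moment induction uses one more derivative and higher moments of the weights. Like Theorem 2 itself, the argument therefore does not cover the backward pass of a ReLU network or heavy-tailed initializations.

## 7 Conclusions

The non-Gaussian Master Theorem reduces to one closure property: multiplication by a weight matrix or its transpose preserves tameness. This property follows from first-order integration by parts. The chain rule and a single Lindeberg exchange then give the theorem in its almost sure and $L^p$ forms.

## A On Initial Scalars That Depend on the Weights

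Theorem 2 remains true if the initial scalars $\theta_n=(c^1,\dots,c^{M_0})$ depend arbitrarily on the weights, provided they still converge almost surely to constants and have bounded moments.

First replace $\theta_n$ by a deterministic parameter $\theta\in\mathbb R^{M_0}$, and write the output as $\Psi(\theta,a)$. In Definition 2, also allow derivatives in $\theta$, and replace each uniform bound by one of the form $C(1+|\theta|)^C$. The proofs of Lemmas 1 and 2 are unchanged, because the matrices do not depend on $\theta$ and such bounds are preserved by sums, products and positive powers.

For $I\subseteq[M_0]$, put $\partial_I=\prod_{i\in I}\partial_{\theta_i}$. Then (3) holds for $\partial_I\Psi$, with a polynomial factor in $|\theta|$. The proof of Proposition 1 therefore shows that both

$$
f(\theta)=\Psi(\theta,a)\qquad\text{and}\qquad f(\theta)=\sqrt n\,\big(\Psi(\theta,a)-\Psi(\theta,b)\big)
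$$

satisfy $\|\partial_If(\theta)\|_{2p}\le C(1+|\theta|)^C$ for all $I$, uniformly in $n$.

On each unit cube $Q_j=j+[0,1]^{M_0}$, with $j\in\mathbb Z^{M_0}$, we have

$$
\sup_{Q_j}|f|\le\sum_{I\subseteq[M_0]}\int_{Q_j}|\partial_If|.
$$

This follows by applying $\sup_{[0,1]}|h|\le\int_0^1(|h|+|h'|)$ in each coordinate. For $r>C+M_0$, the random variable

$$
Y=\sum_j(1+|j|)^{-r}\sup_{Q_j}|f|
$$

is consequently bounded in $L^{2p}$. Moreover, $|f(\theta)|\le C'(1+|\theta|)^rY$ for all $\theta$ simultaneously.

We may now substitute $\theta=\theta_n$, and Cauchy–Schwarz gives $\|f(\theta_n)\|_p=O(1)$. For the two choices of $f$, these are the two assertions of Proposition 1. Taking $b$ independent of all the original data, Theorem 2 follows as before. ∎
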